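# Nearest-Point Grids for Partially Observable Markov Decision Processes: The Exact Worst-Case Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a non-uniform grid can save in a discounted POMDP when each belief is projected to a nearest grid point, with ties broken in a fixed order. Fix the discount factor and the number $d+1\ge3$ of states, and ask for uniform error $\epsilon$ in the value function. With the metric of Bonet, or any polyhedral norm, almost every cost function needs $\Theta(\epsilon^{-d})$ points, which is the size of a regular grid. With the Euclidean norm, the worst case over POMDPs with bounded costs needs $\epsilon^{-\kappa_d+o(1)}$ points, where $\kappa_d=(2d+1)/3$ for $d\le6$ and $\kappa_d=(9d-2)/12$ for $d\ge6$. The upper bound rests on a construction of Voronoi diagrams whose cells have prescribed anisotropic shapes.

## 1. Introduction

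A Partially Observable Markov Decision Process (POMDP) is solved by computing a value function over belief states. Since there is a continuum of beliefs, a common approach is to keep a finite grid of them and to replace every other belief by a nearby grid point. The result is a finite MDP whose number of states is the size of the grid.

In *New Grid-Based Algorithms for Partially Observable Markov Decision Processes: Theory and Practice*, which extends (Bonet, 2002), Bonet proves that this method converges as the mesh goes to zero, wherever the points are placed. Distances are measured with a metric $\rho$ that separates beliefs of different support and otherwise equals the $L_1$ distance. That paper closes by asking for a theory of non-uniform grids that keep the guarantees with fewer points, and for a formal comparison with Sondik's representation.

We give sharp answers for nearest-point grids and the uniform error criterion of that paper. Let the problem have $d+1$ states, so that a regular grid with error $\epsilon$ has order $\epsilon^{-d}$ points. Under $\rho$, and for almost every cost function, no placement of the points improves on this order. If $L_1$ is replaced by the Euclidean norm and $d\ge2$, then every POMDP admits a polynomially smaller grid. The best exponent that holds for all POMDPs is

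$$\kappa_d\overset{\text{def}}{=}\max\Big\{\frac{2d+1}{3},\ \frac{9d-2}{12}\Big\}.$$

Thus, for large $d$, adaptivity removes about a quarter of the exponent and no more. The formula changes at seven states, where the hardest value functions change from having creases spread over a region of constant volume to having them packed into thin layers. These are results on the size of the best grid. Our construction uses the value function, and we make no claim about the time needed to find the grid.

Section 2 gives definitions and reviews earlier bounds. Section 3 settles the polyhedral case and states the main theorem. The lower bound is proved in Section 4. Section 5 constructs grids with prescribed cells, and Section 6 uses them to prove the upper bound. Section 7 concludes.

## 2. Preliminaries

### 2.1 Partially Observable Markov Decision Processes

We follow Bonet's notation. A POMDP has states $S=\{1,\dots,n\}$, finite control sets $U(i)$, transition probabilities $p(i,u,j)$, finitely many observations, costs $g(i,u)$, and a discount factor $\alpha\in[0,1)$. We write $d=n-1$ and $\|g\|=\max|g(i,u)|$.

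The belief space is $B$. The set $U(x)$ consists of the controls allowed in every state in the support of $x$, and we assume it is never empty. The optimal cost $J^*$ is the fixed point of

$$(TJ)(x)=\min_{u\in U(x)}\Big\{g(x,u)+\alpha\sum_o p(x,u,o)J(x_u^o)\Big\},$$

where $g(x,u)$ is the expected cost, $p(x,u,o)$ is the probability of observing $o$, and $x_u^o$ is the Bayesian update. A *face* is the set of beliefs with a given support.

### 2.2 Nearest-Point Grids

Fix a norm on the space $\{v:\sum_iv(i)=0\}$.

**Definition 1** *A* nearest-point grid *is a finite ordered set $G\subset B$ that meets every face. The projection $\eta(x)$ is the first of the points of $G$ in the face of $x$ that are nearest to $x$. The* error *of $\tilde J:G\to\mathbb R$ is $\sup_x|J^*(x)-\tilde J(\eta(x))|$. We write $N(\epsilon)$ for the least size of a grid on which some $\tilde J$ has error at most $\epsilon$.*

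For the $L_1$ norm, $\eta$ is a nearest-point projection for $\rho$. Some restriction on $\eta$ is needed, since a projection along the level sets of $J^*$ would use only $O(1/\epsilon)$ points.

The sets $\eta^{-1}(p)$ are the *cells* of the grid. The *oscillation* of a function on a set is its supremum minus its infimum there. We denote by $\omega(G)$ the largest oscillation of $J^*$ on a cell.

### 2.3 Earlier Bounds

Regular grids give $N(\epsilon)=O(\epsilon^{-d})$ because $J^*$ is Lipschitz on each face; see (Even-Dar, Kakade, & Mansour, 2005) for this kind of analysis. Heuristics for non-uniform grids are surveyed by Hauskrecht (2000). Later guarantees restrict the grid to reachable beliefs (Hsu, Lee, & Rong, 2007) or vary its mesh with the search depth (Grover & Dimitrakakis, 2021). They are based on covers by $L_1$ balls. Sondik's representation, a minimum of linear functions, attains error $\epsilon$ with $O(\epsilon^{-d/2})$ vectors per face by the theorem of Dudley (1974).

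The closest results are in approximation theory. Davydov (2012) and Davydov, Kozynenko, and Skorokhodov (2020) approximate functions with suitable Sobolev smoothness by constants on $O(\epsilon^{-(d+1)/2})$ convex cells, chosen thin in the direction of the gradient. Our cells are thin in the same direction. Their cells, however, are arbitrary convex sets, and our lower bound shows that Voronoi cells cannot attain that rate for all concave Lipschitz functions.

Forcing a Voronoi diagram to respect a given partition was studied by Salzberg, Delcher, Heath, and Kasif (1995). Bishop (2016) obtained a polynomial bound in the plane by slowly bending paths until they terminate. Section 5 uses a related idea of slow bending, applied to lattices in any dimension.

## 3. Basic Mathematical Results

The following facts are standard. The second is the aggregation bound of Tsitsiklis and Van Roy (1996).

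**Lemma 1**

*(i) On each face, $J^*$ is the restriction of a concave function on the affine hull of the face, with Euclidean Lipschitz constant at most $\sqrt n\|g\|/(1-\alpha)$.*

*(ii) Every $\tilde J$ has error at least $\omega(G)/2$. The limit of the iteration $\tilde J\leftarrow T(\tilde J\circ\eta)|_G$ has error at most $\omega(G)/(1-\alpha)$.*

*Proof:* Whether a history-dependent policy uses only allowed controls depends only on the initial support. Its cost is linear in the initial belief, with coefficients bounded by $\|g\|/(1-\alpha)$. Taking the infimum gives (i).

The first claim of (ii) is immediate. If the limit has error $e$, then by contraction it differs from $J^*$ by at most $\alpha e$ on $G$. Hence $e\le\alpha e+\omega(G)$. □

So it suffices to study $\omega(G)$, and the upper bounds below are attained by Bonet's value iteration on the corresponding grid.

**Theorem 2** *Let the unit ball of the norm be a polytope, as it is for $L_1$ and for the sup norm. Fix all the data of a POMDP except the costs. Then $N(\epsilon)=\Theta(\epsilon^{-d})$ as $\epsilon\to0$, for every cost function in an open set of full measure.*

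*Proof:* Only the lower bound needs proof. Call $g$ *generic* if there is a belief $x_0$ of full support at which every supergradient $a$ of $J^*$ satisfies $a\cdot w\ne0$ for all vertices $w$ of the unit ball.

The function $J^*$ depends continuously on $g$ in the uniform norm, and limits of supergradients are supergradients. Hence the generic costs form an open set. Also, for generic $g$, there are $\gamma,R>0$ such that the beliefs within $2R$ of $x_0$ have full support and $|a\cdot w|\ge\gamma$ for all their supergradients.

For $\phi\in\mathbb R^n$, adding $\phi(i)-\alpha\sum_jp(i,u,j)\phi(j)$ to $g(i,u)$ adds $\phi\cdot x$ to $J^*(x)$ (Ng, Harada, & Russell, 1999). Take a point where $J^*$ is differentiable. It shows that, for every $g$, the modified cost is generic unless $\phi$ lies in one of finitely many hyperplanes. By Fubini's theorem, almost every cost is generic.

Now let $g$ be generic, $\|y-x_0\|\le R$ and $p=\eta(y)$. By Carathéodory's theorem, $p-y$ is a nonnegative combination of at most $d$ vertices, with coefficients that sum to $\|p-y\|$. Let $w$ have the largest coefficient, and let $z=y+tw$ with $0\le t\le\min\{R,\|p-y\|/d\}$. Then

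$$\|p-z\|\le\|p-y\|-t,\qquad \|q-z\|\ge\|q-y\|-t\quad\text{for all }q.$$

So $p$ is nearest to $z$, and every point nearest to $z$ is also nearest to $y$. It follows that $\eta(z)=p$.

Along this segment $J^*$ is monotone, with slope at least $\gamma$ in absolute value. Therefore $\omega(G)\ge\gamma\min\{R,\|p-y\|/d\}$. If $\omega(G)<\gamma R$, the balls of radius $d\,\omega(G)/\gamma$ around the grid points cover the ball of radius $R$ around $x_0$. Comparing volumes finishes the proof. □

The following is the main result.

**Theorem 3** *Use the Euclidean norm, and fix $d\ge2$ and $\alpha\in[0,1)$.*

*(i) For every $\delta>0$ there is $C$ such that every POMDP with $d+1$ states and $\|g\|\le1$ has $N(\epsilon)\le C\epsilon^{-\kappa_d-\delta}$ for $0<\epsilon\le1$.*

*(ii) There is $c>0$ such that, for every small $\epsilon$, some POMDP with $d+1$ states and $\|g\|\le1$ has $N(\epsilon)\ge c\,\epsilon^{-\kappa_d}$. It has $O(\epsilon^{-d/3})$ controls, and its $J^*$ is exactly a minimum of that many linear functions.*

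**Remarks:** Both proofs involve a length $\ell$ that ranges, up to constants, from $\epsilon^{1/2}$ to $\epsilon^{1/3}$. Both arrive at the quantity

$$R(\ell)\overset{\text{def}}{=}\ell^{\,3-d/2}\,\epsilon^{-4/3-d/2}.\tag{1}$$

Its values at the two ends of the range are $\epsilon^{-(9d-2)/12}$ and $\epsilon^{-(2d+1)/3}$, so its maximum is $\epsilon^{-\kappa_d}$. Informally, $\ell$ is the distance that a grid needs in order to rearrange cells of thickness $\epsilon$ and width $\sqrt{\epsilon\ell}$.

From now on we work in $\mathbb R^d$, with Euclidean norm $|\cdot|$ and unit ball $\mathbb B$, and we change signs so that functions are convex. The letters $c,C$ denote positive constants, independent of $\epsilon$, that may change from line to line. We assume that $\epsilon$ is small.

## 4. A Lower Bound for Euclidean Grids

We build a piecewise linear function whose creases force the distance to the grid to be nearly constant in all directions. This is possible only if the distance is small.

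### 4.1 The Function

Let $c_0>0$ be a small constant and $\sqrt\epsilon\le\ell\le c_0\epsilon^{1/3}$. Define

$$s=\frac{\epsilon}{\ell^2},\qquad \tau=\sqrt{\ell/s},\qquad b=\ell^2\epsilon^{-1/3},\qquad r=\sqrt{\epsilon\ell},\qquad r'=\sqrt{\epsilon b}.$$

These numbers satisfy

$$s\le1,\quad \tau\le c_0^{3/2},\quad b\le c_0\ell,\quad r'\le r\le\epsilon^{1/12}b,\quad s\tau=\frac r\ell=\frac\ell\tau,\quad \frac{r'}{b}\cdot\frac{\ell}{b}=s.$$

Let $\nu_j=e_d+\tau e_j$ for $j<d$, let $\nu_d=e_d$, and put

$$\Gamma(x)=\sum_{j=1}^ds\,(\nu_j\cdot x-3j\ell)_+\;+\sum_{1\le i\le\ell/b}\frac{r'}b\,(x_d-3d\ell-ib)_+ .$$

Each term has the form $q(x)_+$ with $q$ affine. We call $\{q=0\}$ a *crease* and $\sigma=\nabla q$ its *jump*. The first $d$ creases are *coarse* and the others are *fine*. Every jump satisfies $|\sigma|\ge r'/b=\epsilon/r'$.

Let $X$ be the box $|x_i|\le w_i$, where $w_i=s\tau$ for $i<d$ and $w_d=s$. Inside $X$, the creases occur in the listed order as $x_d$ increases, and they are at least $b$ apart.

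We repeat this pattern around the points of $Y=[0,1]^d\cap\prod_i4w_i\mathbb Z$ by setting

$$f(x)=x_1+x_d+\max_{z\in Y}\Big\{(d+1)\big(z\cdot x-\tfrac12|z|^2\big)+\Gamma(x-z)\Big\}.$$

On $z+X$ the maximum is attained at $z$. Indeed, $|\partial_i\Gamma|\le(d+1)w_i$, while for $x\in z+X$ and $z'\in Y$,

$$\tfrac12|x-z'|^2-\tfrac12|x-z|^2\ \ge\ \sum_iw_i|z_i-z_i'|.$$

Thus, on each of the disjoint boxes $z+X\subseteq[-1,2]^d$, the function $f$ is an affine function plus a translate of $\Gamma$. Its gradients are bounded and have nonnegative entries, and their first and last entries are at least 1. In particular, $a\cdot\sigma\ge|\sigma|/2$ for every gradient $a$ and jump $\sigma$.

The size of $Y$ has order $s^{-1}(s\tau)^{1-d}$. Hence $f$ is a maximum of $O(|Y|\ell/b)=O(\epsilon^{-d/3})$ affine functions with bounded coefficients.

**Theorem 4** *Let $P\subset\mathbb R^d$ be finite and nonempty. Suppose that $f$ has oscillation at most $\epsilon$ on the intersection of $[-1,2]^d$ with each closed Voronoi cell of $P$. Then $|P|\ge cR(\ell)$.*

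### 4.2 Moving Along Gradients and Creases

Call $y\in z+X$ a *test point* if $|y_i-z_i|\le w_i/2$ for $i<d$ and $y$ lies in the middle third of a slab between consecutive fine creases. All points used below lie within $C\ell$ of a test point, with $C$ independent of $c_0$. Since $w_i\ge\ell/\tau$, we can fix $c_0$ so that they stay in its box.

Let $\varphi(v)=|v|^2/2$ for $|v|\le b/4$, and $\varphi(v)=b|v|/4-b^2/32$ otherwise. Define

$$\psi(y)=\min_{p\in P}\varphi(y-p).$$

For a point $p$ nearest to $y$, put $v=\nabla\varphi(y-p)$. This is $y-p$, shortened to length $b/4$ if it is longer. Since $\nabla\varphi$ is 1-Lipschitz,

$$\psi(y+\xi)\le\psi(y)+v\cdot\xi+\tfrac12|\xi|^2.\tag{2}$$

By subdivision, an upper bound on $v\cdot\xi$ along a segment of direction $\xi$ bounds the rate of increase of $\psi$. By reversing the segment, a lower bound on $v\cdot\xi$ bounds its rate of decrease.

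**Lemma 5**

*(i) Along a gradient path of $f$ of length $t$, the function $\psi$ changes by at most $C\epsilon(t+b)$.*

*(ii) Consider a crease with gradient $a$ below it and $a+\sigma$ above it. Let $\xi=\sigma-\lambda a$ with $\lambda=|\sigma|^2/(a\cdot\sigma)$, so that $\xi$ is parallel to the crease and $0<\lambda\le C$. For $x$ on the crease,*
$$|\psi(x+t\xi)-\psi(x)|\le C\epsilon(|t|+b).$$

*Proof:* The segment $[y-v,y]$ lies in one Voronoi cell, so $f$ oscillates by at most $\epsilon$ on it. It meets at most one crease $\{q=0\}$. Suppose that it crosses this crease, and let $A,A'$ be the values of $|q|$ at its ends. At the crossing, the chord of $f$ exceeds $f$ by $AA'/(A+A')$. Hence $\min\{A,A'\}\le2\epsilon$.

Call $\{|q|<3\epsilon\}$ the *band* of the crease. Its thickness is at most $6r'=o(b)$. If $y$ lies in no band, the segment can go beyond a crease only as far as $|q|=2\epsilon$. Therefore

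$$|\nabla f(y)\cdot v|\le3\epsilon.\tag{3}$$

Inside a band, $|\nabla f(y)\cdot v|\le\epsilon+|\sigma|b$. A path with velocity $\nabla f$ crosses the band in time at most $12\epsilon/|\sigma|$, so $\psi$ changes there by at most $C\epsilon b$. A path of length $t$ meets $O(1+t/b)$ bands. This proves (i).

For (ii), we may assume $t\ge0$. On the plane $q=3\epsilon$ we have $q(y-v)\ge-2\epsilon$, that is, $\sigma\cdot v\le5\epsilon$. Since $\xi=(1+\lambda)\sigma-\lambda(a+\sigma)$, inequality (3) gives $v\cdot\xi\le C\epsilon$ on this plane. On the plane $q=-3\epsilon$ we have $\sigma\cdot v\ge-5\epsilon$ and $|a\cdot v|\le3\epsilon$, so $v\cdot\xi\ge-C\epsilon$.

Gradient paths carry the crease to either plane by a translation, and they change $\psi$ by at most $C\epsilon b$. The first plane gives the upper bound on $\psi(x+t\xi)-\psi(x)$, and the second gives the lower bound. □

*Proof of Theorem 4:* Let $y$ be a test point. We first show that

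$$|\psi(y')-\psi(y)|\le C\epsilon\ell=Cr^2\qquad\text{whenever }|y'-y|\le r.\tag{4}$$

Write $\sigma_j=s\nu_j$, and let $a_j=a_0+\sigma_1+\dots+\sigma_j$ be the gradient just above coarse crease $j$.

Move $y$ and $y'$ down their gradient paths to coarse crease $d$. Above this crease the gradient depends only on $x_d$, so the two endpoints are within $Cr$ of each other. Their difference is therefore a combination of $\sigma_1,\dots,\sigma_d$ with coefficients $O(r/(s\tau))=O(\ell)$.

Suppose now that the two points lie on coarse crease $j$, and that their difference is a combination of $a_0,\sigma_1,\dots,\sigma_j$ with coefficients $O(\ell)$. Slide one point along $\sigma_j-\lambda a_{j-1}$ so as to cancel the coefficient of $\sigma_j$. If $j>1$, move both points along $-a_{j-1}$ to crease $j-1$, which takes time $O(\ell)$. The hypothesis then holds for $j-1$.

After the slide on crease 1, the difference is a multiple of $a_0$ that is parallel to the crease, so it is zero. We have used a bounded number of moves, and by Lemma 5 each changes $\psi$ by $O(\epsilon\ell)$. This proves (4).

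By (2) and (4), $-v\cdot\xi\le Cr^2$ for all $|\xi|\le r$. Hence $|v|\le Cr<b/4$, and so $v=y-p$.

Next, let $\sigma$ be the jump of the fine crease just below $y$, let $a$ be the gradient below that crease, and take $y'=y\pm r'e_d=y\pm b\sigma$. Move $y$ and $y'$ down to that crease. Their difference becomes $\pm b\sigma+t(a+\sigma)$ with $|t|\le r'$. Being parallel to the crease, it equals $(\pm b+t)(\sigma-\lambda a)$. Lemma 5 gives $|\psi(y')-\psi(y)|\le C\epsilon b=Cr'^2$, and (2) gives $|v_d|\le Cr'$.

So every test point $y$ in the cell of $p$ satisfies

$$|y-p|\le Cr,\qquad |y_d-p_d|\le Cr',\qquad |\nabla f(y)\cdot(y-p)|\le3\epsilon.$$

Since $r=o(b)$, these test points lie in one slab and share one gradient, whose first entry is at least 1. Their volume is at most $C\epsilon r'r^{d-2}$. The set of all test points has volume at least $c|Y|\ell(s\tau)^{d-1}\ge c\ell/s$. Therefore

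$$|P|\ \ge\ \frac{c\,\ell}{s\,\epsilon\,r'r^{d-2}}\ =\ cR(\ell).\qquad\square$$

*Proof of Theorem 3(ii):* Identify $B$, by a similarity, with a simplex that contains $[-1,2]^d$ in its interior. For a suitable constant $C$, the function $-f/C$ is a minimum of $O(\epsilon^{-d/3})$ functions $\sum_ix(i)g(i,u)$ with $|g(i,u)|\le1$.

Use one control for each of them, allowed in all states. Let the state never change, and let there be a single observation. Then $J^*=-f/(C(1-\alpha))$. By continuity, its oscillation on the part of a closed Voronoi cell inside $B$ is at most $\omega(G)$. Apply Lemma 1 and Theorem 4, with $\epsilon$ rescaled by a constant. Take $\ell=c_0\epsilon^{1/3}$ if $d\le6$, and $\ell=\sqrt\epsilon$ otherwise. □

## 5. Grids with Prescribed Cells

An orthogonal lattice has box-shaped Voronoi cells of any desired proportions. The difficulty is to join different lattices without creating large cells along the seams.

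A *body* is a compact convex set with nonempty interior that is symmetric about the origin. For a body $E$, put $|z|_E=\max_{v\in E}v\cdot z$. By John's theorem, $E$ contains an ellipsoid $\mathcal E$ with $E\subseteq\sqrt d\,\mathcal E$.

Fix an integer $m\ge5$, on which constants may now depend, and define

$$\zeta=\epsilon^{1/(3m)},\qquad \ell_k=\epsilon^{1/3}\zeta^k,\qquad r_k=\sqrt{\epsilon\ell_k}\qquad(0\le k\le m).$$

Set $r_{m+1}=0$. Note that $\ell_{k+1}=o(\ell_k)$ and $r_1=o(\ell_m)$.

**Theorem 6** *Let $D_1(x),\dots,D_m(x)$ be bodies that depend continuously on $x\in\mathbb R^d$ and satisfy*

*(D1) $c\epsilon\mathbb B\subseteq D_k(x)\subseteq r_k\mathbb B$,*

*(D2) $D_k(x)\subseteq CD_k(x')$ whenever $|x-x'|\le\ell_k/2$.*

*Let $E(x)=D_1(x)+\dots+D_m(x)$. Then there is a nonempty locally finite $P\subset\mathbb R^d$ with the following properties.*

*(i) $|P\cap K|\le C\int_{K+\mathbb B}dx/\operatorname{vol}E(x)$ for every compact $K$.*

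*(ii) For every $A\ge0$ there is $C_A$ such that, if $p\in P$ and $|y-p|^2\le\operatorname{dist}(y,P)^2+A\epsilon^2$, then $y-p\in C_AE(y)$.*

We take $P$ to be a union of slowly deformed pieces of lattices. The deformations are chosen so that a point near the edge of one piece also lies well inside another.

### 5.1 Lattices

Tile $\mathbb R^d$ by closed cubes of side $\ell_k$, called cubes of *level* $k$. Write $tQ$ for the dilation of a cube about its center. An *address* is a sequence $\mathbf Q=(Q_1,\dots,Q_m)$ in which $Q_k$ has level $k$ and $Q_{k+1}$ meets $4Q_k$. Then $6Q_{k+1}\subseteq5Q_k$, and each $Q_k$ ends only a bounded number of prefixes $(Q_1,\dots,Q_k)$.

To each prefix we attach *axes of level $k$*. An axis is a pair $(e,t)$ of a unit vector and a length. Let $V$ be the orthogonal complement of the axes attached to the shorter prefixes. Let $x_k$ be the center of $Q_k$, and let $E_k=D_1+\dots+D_k$. Take the John ellipsoid of the orthogonal projection of $E_k(x_k)$ on $V$. The axes of level $k$ are its principal semi-axes of length $t>r_{k+1}$.

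An address thus has $d$ mutually orthogonal axes. The vectors $te$ generate a lattice $\Lambda_{\mathbf Q}$.

**Lemma 7** *If $(e,t)$ is an axis of level $k$ and $x$ is within $O(\ell_k)$ of $Q_k$, then*

$$te\in CE_k(x),\qquad |e|_{E(x)}\le Ct,\qquad c\epsilon\le t\le Cr_k.$$

*Proof:* We use induction on $k$. By (D2), each of $E_k(x)$ and $E_k(x_k)$ lies in a constant multiple of the other. John's theorem gives $|e|_{E_k(x_k)}\le\sqrt d\,t$. The remaining summands of $E(x)$ contribute at most $mr_{k+1}\le mt$. This proves the second claim.

The vector $te$ is the projection of some $v\in E_k(x_k)$, so $v-te=\sum(v\cdot e')e'$, where the sum is over the earlier axes $(e',t')$. By induction, $|v\cdot e'|\le Ct'$ and $t'e'\in CE_k(x_k)$. This proves the first claim.

Condition (D1) gives $t\ge c\epsilon$, and it gives $t\le r_1$ when $k=1$. For $k>1$, the vector $e$ lies in the span of the semi-axes rejected at level $k-1$. Hence $|e|_{E_{k-1}(x_{k-1})}\le\sqrt d\,r_k$, and $t\le|e|_{E_k(x_k)}\le Cr_k$. □

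### 5.2 Deformations

For each cube $Q$ of level $k$, fix $\theta_Q:\mathbb R^d\to[0,1]$ that equals 1 on $2Q$, vanishes outside $3Q$, and has Lipschitz constant $C/\ell_k$. Let $L$ be a large integer constant, chosen in Lemma 8. Let $w$ be the triangle wave of period $L$ with $w(t)=t$ for $|t|\le L/4$. A *push of $Q$* is a map

$$\Phi(x)=x-\theta_Q(x)\;t\;w\Big(\frac{e\cdot x}{t}-i\Big)\,e.$$

Here $i\in\{1,\dots,L\}$, and $(e,t)$ is an axis of level $k$ of any prefix whose last cube $Q'$ satisfies $5Q'\cap5Q\ne\emptyset$. Each cube has a bounded number of pushes, and a push moves points by $O(r_1)$.

A *word* for the address $\mathbf Q$ is a map $W=W_0\circ\dots\circ W_{m-1}$. Each $W_j$ is a composition of at most $d$ pushes of the cubes $Q_k$ with $k>j$, and it may be empty. Define

$$P=\bigcup_{\mathbf Q}\ \bigcup_{W}\ W(\Lambda_{\mathbf Q}\cap5Q_m).$$

**Lemma 8** *Every point of $P$ equals $W(q)$ for some address $\mathbf Q$, some word $W$ for $\mathbf Q$, and some $q\in\Lambda_{\mathbf Q}\cap4Q_m$.*

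*Proof:* Consider $W(q)$ with $q\in\Lambda_{\mathbf Q}\cap(5Q_m\setminus4Q_m)$. Let $k<m$ be the largest index with $q\in4Q_k$, or $k=0$ if there is none.

While $W$ is applied to $q$, the point stays within $O(r_1)=o(\ell_m)$ of $q$. It therefore stays outside $3Q_j$ for all $j>k$. We may delete all pushes of these cubes without changing $W(q)$. After this, $W_k,\dots,W_{m-1}$ are empty.

Form an address $\mathbf Q'$ by keeping $Q_1,\dots,Q_k$ and choosing $Q'_j\ni q$ for $j>k$. The two addresses share their axes of level at most $k$. Round the coordinates of $q$ along the other axes of $\mathbf Q'$ to obtain $q'\in\Lambda_{\mathbf Q'}$. Then $q'-q$ is orthogonal to the shared axes, and $q'-q\in CE(q)$ by Lemma 7. In particular, $q'\in4Q'_m$.

Lemma 7 also gives $|e\cdot(q'-q)|\le C't$ for every axis $(e,t)$ of $\mathbf Q$, where $C'$ does not depend on $L$. Fix $L\ge4C'$.

For each axis $(e,t)$ of $\mathbf Q$ of level $j>k$, take the push of $Q'_j$ with this axis and with $i\equiv e\cdot q/t\pmod L$. This push exists because $q\in5Q_j\cap Q'_j$. Apply these pushes to $q'$ in turn. Their cutoffs equal 1 at all the points involved. So each push sets the coordinate along its axis to that of $q$ and leaves the other coordinates unchanged.

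Their composition maps $q'$ to $q$. Using it as $W_k$, we obtain a word for $\mathbf Q'$ that maps $q'$ to $W(q)$. □

*Proof of Theorem 6:* Each cube $Q_m$ has a bounded number of addresses and words. By Lemma 7, $\Lambda_{\mathbf Q}\cap5Q_m$ has at most $C\ell_m^d/\operatorname{vol}E(x)$ points, for any $x\in Q_m$. Their images lie in $6Q_m$. This proves (i).

For (ii), write $p=W(q)$ as in Lemma 8, and let $E=E(q)$. We claim that, for $x,x'\in5Q_m$,

$$W(x)-x\in CE,\qquad |W(x)-W(x')|_E\le C|x-x'|_E.\tag{5}$$

Words have bounded length, so it suffices to check this on $6Q_m$ for one push, with axis $(e,t)$ of level $k$. The first claim follows from $te\in CE$. For the second, put $z=x-x'$. The displacements of $x$ and $x'$ differ by $\gamma e$, where $|\gamma|\le|e\cdot z|+Ct|z|/\ell_k$. Hence

$$|\gamma e|_E\le Ct\,|e\cdot z|+C\frac{t^2}{\ell_k}|z|\le C|z|_E.$$

The last step uses $te\in CE$, $t^2\le C\epsilon\ell_k$ and $c\epsilon\mathbb B\subseteq E$. This proves (5).

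Use coordinates along the axes $(e_i,t_i)$ of $\mathbf Q$, ordered so that $t_1\le\dots\le t_d$, and let $v=y-p$. We show by downward induction on $j$ that

$$\mu\overset{\text{def}}{=}\max_{i\le j}|v_i|\le C_At_j.$$

Let $i_0\le j$ attain the maximum. Let $\xi$ be an integer multiple of $t_{i_0}e_{i_0}$ with the sign of $v_{i_0}$ and with $C_1t_j\le|\xi|\le2C_1t_j$, where $C_1$ is a large constant. Since $q\in4Q_m$, we have $q+\xi\in5Q_m$. So $W(q+\xi)=p+z$ is a point of $P$. By (5) and Lemma 7,

$$|z_i-\xi_i|\le Ct_i,\qquad t_i|z_i|\le C|\xi|_E\le CC_1t_j^2\qquad\text{for all }i,$$

with $C$ independent of $C_1$.

The first bound gives $\sum_{i\le j}v_iz_i\ge\mu(C_1-dC)t_j\ge\mu t_j$, once $C_1$ is fixed large enough. The second bound and the induction hypothesis give $|\sum_{i>j}v_iz_i|\le C_At_j^2$. Using the first bound for $i\le j$ and the second for $i>j$ gives $|z|\le Ct_j$.

The hypothesis on $p$ implies $2v\cdot z\le|z|^2+A\epsilon^2$. Since $t_j\ge c\epsilon$, we obtain $\mu\le C_At_j$, which completes the induction.

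Thus $v\in C_AE(q)$. Since $|y-q|\le C_Ar_1$, condition (D2) lets us replace $E(q)$ by $E(y)$. □

## 6. An Upper Bound for Euclidean Grids

By Lemma 1, Theorem 3(i) follows by applying the next result to each face of dimension at least 2. Faces of dimension 0 or 1 need only $O(1/\epsilon)$ points.

**Theorem 9** *Let $K\subset\mathbb R^d$ be a $d$-dimensional simplex, $d\ge2$, and let $\delta>0$. For every convex 1-Lipschitz $f:\mathbb R^d\to\mathbb R$ and small $\epsilon$, there is a nonempty set $G$ of at most $C\epsilon^{-\kappa_d-\delta}$ interior points of $K$ such that $|f(y)-f(p)|\le C\epsilon$ whenever $p\in G$ is nearest to $y\in K$. The constants do not depend on $f$.*

After convolving with a smooth bump of radius $\epsilon$, we may assume that $f$ is smooth. Let $K'$ be $K$ shrunk about its center by the factor $1-C_2\epsilon$, where $C_2$ is chosen later. Put

$$\chi(x)=\operatorname{dist}(x,K'),\qquad F(x)=f(x)+\chi(x)+|x|^2.$$

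The term $\chi$ will keep the grid inside $K$. Until $C_2$ is chosen, we use only that $\chi$ is convex and 1-Lipschitz.

### 6.1 Second Differences

Define

$$\begin{aligned}\Delta(x,z)&=F(x+z)+F(x-z)-2F(x),\\ H(x,t)&=\max_{|z|\le t}\Delta(x,z),\\ M(x,h)&=\{z:\Delta(x,z)\le h\}.\end{aligned}$$

The function $\Delta(x,\cdot)$ is even and convex, and $2|z|^2\le\Delta(x,z)\le2|z|^2+4|z|$. Hence $H(x,2t)\ge2H(x,t)$, and

$$M(x,h)\subseteq M(x,h')\subseteq(h'/h)M(x,h)\qquad\text{for }h\le h'.\tag{6}$$

The bodies $M(x,h)$ are a version of Macbeath regions for functions; see (Arya, Arya, da Fonseca, & Mount, 2022) for these regions and for related counting bounds. Part (i) below is their usual containment property. The change of variables in part (iii) follows Klartag (2006).

**Lemma 10**

*(i) Let $H(x,t)\le h$ and $|x'-x|\le t/2$. Then $H(x',t/2)\le2h$ and $M(x,h)\subseteq4M(x',h)$. Moreover, if $a,a'$ are subgradients at $x,x'$, both of $F$ or both of $f$, then $|(a'-a)\cdot z|\le2h$ for all $z\in M(x,h)$.*

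*(ii) Let $Q$ be a cube of side $\ell\ge2\sqrt d\,t$, and suppose that the subgradients of $F$ on $2Q$ differ by at most $A$. Then the mean of $H(\cdot,t)$ over $Q$ is at most $CAt^2/\ell$.*

*(iii) On any fixed bounded region, $\int(\operatorname{vol}M(x,h))^{-2}dx\le Ch^{-d}$.*

*Proof:* (i) The function $F(x+z)-F(x)-a\cdot z$ takes values in $[0,h]$ on $M(x,h)$, and so does its analogue for $f$. If $z\in M(x,h)$, then $x'-x\pm z/2\in M(x,h)$. Hence $\Delta(x',z/2)\le2h$, and the subgradient inequality gives $\pm(a'-a)\cdot z/2\le h$. All three claims follow.

(ii) Put $t'=\sqrt d\,t$. The ball $t\mathbb B$ lies in the convex hull of the points $\pm t'e_i$, so $H(x,t)\le\sum_i\Delta(x,t'e_i)$. On a line in direction $e_i$, the integral of $\Delta(x,t'e_i)$ across $Q$ telescopes to at most $At'^2$. Now integrate over the other coordinates.

(iii) For $\pi\in\mathbb R^d$, consider the probability density proportional to $\exp((\pi\cdot y-F(y))/h)$. Let $x(\pi)$ be its mean and $\Sigma(\pi)$ its covariance. The map $\pi\mapsto x(\pi)$ has the positive definite Jacobian $\Sigma/h$. Integration by parts gives $\pi=\mathrm E\,\nabla F$, so $|\pi-2x(\pi)|\le2$. The map is therefore a diffeomorphism of $\mathbb R^d$, and bounded sets have uniformly bounded preimages.

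A log-concave density with mean 0 and identity covariance is, on the ball of radius $1/9$, within a factor depending only on $d$ of its value at 0 (Lovász & Vempala, 2007, Theorem 5.14). Hence $\Delta(x(\pi),z)\le Ch$ for $z\in\frac19\Sigma^{1/2}\mathbb B$. By (6), $\operatorname{vol}M(x(\pi),h)\ge c\sqrt{\det\Sigma}$. The integral is thus at most

$$C\int\frac{dx}{\det\Sigma}=Ch^{-d}\int d\pi\le Ch^{-d}.\qquad\square$$

### 6.2 The Grid and Its Error

For $1\le k\le m$, let

$$h_k(x)=\sup_y2^{-|x-y|/\ell_k}H(y,\ell_k).$$

This function changes by a factor of at most 2 over a distance $\ell_k$, and

$$H(x,\ell_k)\le h_k(x)\le\min\{6\ell_k,\ 2H(x,\ell_{k-1})\}.\tag{7}$$

For the last bound, use Lemma 10(i) when $|x-y|\le\ell_{k-1}/2$. Any other $y$ contributes at most $6\ell_k2^{-1/(2\zeta)}$, which is less than $2\ell_{k-1}^2\le H(x,\ell_{k-1})$.

Define

$$D_k(x)=\Big\{v\in\frac{\epsilon}{h_k(x)}M(x,h_k(x))\ :\ |\nabla f(x)\cdot v|\le\epsilon,\ |v|\le r_k\Big\}.$$

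By (7), $D_k(x)$ contains $(\epsilon/6)\mathbb B$, so (D1) holds. Condition (D2) follows from Lemma 10(i) and (6). In particular, $v\in D_k(x)$ and $|x'-x|\le\ell_k/2$ imply $|\nabla f(x')\cdot v|\le3\epsilon$. Let $E$ and $P$ be given by Theorem 6.

For every constant $A$,

$$v\in AE(x)\quad\Longrightarrow\quad\Delta(x,v)\le mA\epsilon\ \text{ and }\ |f(x+v)-f(x)|\le2mA\epsilon.\tag{8}$$

To see this, write $v$ as an average of vectors $v_k\in mAD_k(x)$. Since $|v_k|\le\ell_k$, the vector $v_k$ lies in $\min\{1,mA\epsilon/h_k\}\,M(x,h_k)$. So $\Delta(x,v_k)\le mA\epsilon$, and convexity gives the first bound. The second follows from $0\le f(x+v)-f(x)-\nabla f(x)\cdot v\le\Delta(x,v)$.

By (8) and Theorem 6(ii), there is $C_3$, independent of $C_2$, such that $\Delta(y,p-y)\le C_3\epsilon$ whenever $p\in P$ is nearest to $y$. Define

$$G=\{p\in P:\chi(p)\le C_3\epsilon\},$$

and fix $C_2$ so that every point with $\chi\le C_3\epsilon$ is interior to $K$.

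Let $y\in K$ and let $p\in G$ be nearest to $y$. Let $y'$ be the projection of $y$ on $K'$, and put $\nu=y-y'$, so that $|\nu|\le C\epsilon$. Let $p'\in P$ be nearest to $y'$. Since $\chi(y')=0$,

$$\chi(p')+\chi(2y'-p')\le\Delta(y',p'-y')\le C_3\epsilon.$$

Thus $p'\in G$ and $|y-p|\le|y-p'|$. Convexity of $K'$ gives $\nu\cdot z\le|\nu|\,\chi(y'+z)$ for all $z$. Hence

$$|y'-p|^2-|y'-p'|^2\le2\nu\cdot(p-p')\le2|\nu|\big(\chi(p)+\chi(2y'-p')\big)\le C\epsilon^2.$$

Theorem 6(ii) and (8) now give $|f(p)-f(y')|\le C\epsilon$. Therefore $|f(p)-f(y)|\le C\epsilon$, which is the error bound of Theorem 9.

### 6.3 The Number of Points

It remains to bound the integral of $1/\operatorname{vol}E(x)$ over $K+\mathbb B$. At each $x$ we use two of the bodies $D_k(x)$, corresponding to the coarse and fine creases of Section 4.

Assign to $x$ the largest power of two $\ell$ with $\ell H(x,\ell)\le\epsilon$. Then $\sqrt\epsilon/5\le\ell\le\epsilon^{1/3}$. Fix one of these $O(\log(1/\epsilon))$ values, and let $\Omega$ be the set of points of $K+\mathbb B$ to which it is assigned. Put

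$$h=\epsilon/\ell,\qquad r=\sqrt{\epsilon\ell}=\ell\sqrt h,\qquad b=\ell^2\epsilon^{-1/3}.$$

For $x\in\Omega$,

$$H(x,\ell)\le h<2H(x,2\ell)\le H(x,4\ell).\tag{9}$$

Choose $k$ with $\zeta\ell<\ell_{k-1}\le\ell$. Let $\ell_{j-1}$ be the largest of $\ell_0,\dots,\ell_{m-1}$ that does not exceed $\max\{\zeta b,\ell_{m-1}\}$. Since $\ell_m/25\le b\le\ell$ and $m\ge5$,

$$\zeta^2b\le\ell_{j-1}\le25b/\zeta,\qquad \ell_{j-1}\le\zeta\ell.$$

Let $x\in\Omega$, and let $\Pi$ be a hyperplane through 0 orthogonal to $\nabla f(x)$. By (6), (7) and (9),

$$D_k(x)\supseteq\tfrac12\zeta\ell M(x,h)\cap\Pi,\qquad D_j(x)\supseteq\beta(x)\mathbb B\cap\Pi,$$

where

$$\frac1{\beta(x)}=\frac1{r_j}+\frac{2H(x,\ell_{j-1})}{\epsilon\ell_j}.$$

Let $t_1\le\dots\le t_d$ be the semi-axes of the John ellipsoid of $\ell M(x,h)$. By (9), $t_1\le4\ell^2$. Since $\Delta(x,z)\ge2|z|^2$, we have $t_d\le r$. By eigenvalue interlacing, the section of this ellipsoid by $\Pi$ has semi-axes at least $t_1,\dots,t_{d-1}$.

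So $E(x)$ contains the following mutually orthogonal vectors: one of length $\epsilon/6$ normal to $\Pi$, one of length $\beta(x)$ along the shortest axis of the section, and vectors of lengths $\zeta t_i/2$, for $2\le i\le d-1$, along its other axes. Hence

$$\operatorname{vol}E(x)\ \ge\ c\,\zeta^d\epsilon\,\beta(x)\,\frac{\ell^d\operatorname{vol}M(x,h)}{\ell^2r}.\tag{10}$$

Tile space by cubes of diameter $\ell/8$, and let $\Omega'$ be the union of those that meet $\Omega$. Let $Q$ be such a cube. By (9) and Lemma 10(i), every $y\in Q$ satisfies $H(y,\ell/4)\le h$ and $H(y,4\ell)\ge h/4$. The same lemma shows that $\operatorname{vol}M(\cdot,h)$ varies by a bounded factor on $Q$, and that the subgradients of $F$ on $2Q$ differ by at most $4h/\ell$.

By Lemma 10(ii), the mean of $1/\beta$ over $Q$ is therefore at most

$$\frac1{r_j}+\frac{Ch\,\ell_{j-1}^2}{\epsilon\,\ell^2\ell_j}\ \le\ C\zeta^{-2}\Big(\frac1{\sqrt{\epsilon b}}+\frac b{\ell^3}\Big)\ \le\ \frac{C\zeta^{-2}}{\epsilon^{1/3}\ell}.\tag{11}$$

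Next apply Lemma 10(ii) to a fixed large cube, with $t=4\ell$. Markov's inequality gives $\operatorname{vol}\Omega'\le C\ell^2/h=C\ell^3/\epsilon$. By the Cauchy–Schwarz inequality and Lemma 10(iii),

$$\int_{\Omega'}\frac{dx}{\operatorname{vol}M(x,h)}\le C\,(\ell^3/\epsilon)^{1/2}h^{-d/2}.\tag{12}$$

Combine (10) and (11) on each cube, and then sum using (12). Since $\ell^dh^{d/2}=r^d$,

$$\int_\Omega\frac{dx}{\operatorname{vol}E(x)}\ \le\ C\zeta^{-d-2}\,\ell^{5/2}\epsilon^{-11/6}r^{1-d}\ =\ C\zeta^{-d-2}R(\ell).$$

Summing over $\ell$ and using Theorem 6(i) gives

$$|G|\le C\,\epsilon^{-\kappa_d-(d+2)/(3m)}\log(1/\epsilon).$$

Taking $m$ large proves Theorem 9, and with it Theorem 3(i). □

## 7. Conclusions

The $L_1$ and Euclidean norms give the same notion of convergence for grid-based algorithms, but they differ once the grid is adapted to the problem. For nearest-point grids with ordered ties, the exponent under $\rho$ is $d$ for almost every cost function. Under the Euclidean norm, the worst-case exponent is $\kappa_d$. The proofs also give this exponent for the uniform nearest-neighbor approximation of convex Lipschitz functions on a simplex.

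The results separate these grids from Sondik's representation. Every value function can be approximated with $O(\epsilon^{-d/2})$ vectors. The problems of Theorem 3(ii) are represented exactly with $O(\epsilon^{-d/3})$ vectors, yet they need order $\epsilon^{-\kappa_d}$ Euclidean grid points.

Several questions remain. Our hard problems depend on $\epsilon$, and we do not know the largest Euclidean exponent that a single POMDP can have. Our lower bounds concern the value function on the whole belief space, so they leave room for smaller grids that only support a good policy from one initial belief. Finally, it would be useful to construct the grid of Section 6 from the model in time close to its size.

## References

Arya, R., Arya, S., da Fonseca, G. D., & Mount, D. M. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Transactions on Algorithms*, 18. arXiv:1910.14459.

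Bishop, C. J. (2016). Nonobtuse triangulations of PSLGs. *Discrete & Computational Geometry*, 56, 43–92.

Bonet, B. (2002). An ε-optimal grid-based algorithm for partially observable Markov decision processes. In *Proc. 19th International Conf. on Machine Learning*, pp. 51–58.

Bonet, B. (n.d.). New grid-based algorithms for partially observable Markov decision processes: Theory and practice. Manuscript, University of California, Los Angeles.

Davydov, O. (2012). Approximation by piecewise constants on convex partitions. *Journal of Approximation Theory*, 164, 346–352.

Davydov, O., Kozynenko, O., & Skorokhodov, D. (2020). Optimal approximation order of piecewise constants on convex partitions. *Journal of Complexity*, 58. arXiv:1904.09005.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 227–236.

Even-Dar, E., Kakade, S. M., & Mansour, Y. (2005). Planning in POMDPs using multiplicity automata. In *Proc. 21st Conf. on Uncertainty in Artificial Intelligence*.

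Grover, D., & Dimitrakakis, C. (2021). Adaptive belief discretization for POMDP planning. arXiv:2104.07276.

Hauskrecht, M. (2000). Value-function approximations for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 13, 33–94.

Hsu, D., Lee, W. S., & Rong, N. (2007). What makes some POMDP problems easy to approximate? In *Advances in Neural Information Processing Systems 20*, pp. 689–696.

Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. *Geometric and Functional Analysis*, 16, 1274–1290.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 307–358.

Ng, A. Y., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. In *Proc. 16th International Conf. on Machine Learning*, pp. 278–287.

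Salzberg, S., Delcher, A. L., Heath, D., & Kasif, S. (1995). Best-case results for nearest-neighbor learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 17, 599–608.

Tsitsiklis, J. N., & Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 59–94.
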